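# On the Boundary of Learnability for Boolean Formulae

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper determines which restrictions on the form of a boolean formula make it learnable from random examples in polynomial time. Kearns, Li, Pitt and Valiant [9] proposed locating this boundary in the distribution-free model of [15]. Most later work has placed classes on one side or the other individually.

The substitution argument of [9] suggests a way to treat the classes together. It shows that a learner gains nothing when negated or repeated variables are forbidden. What remains to be restricted is the *shape* of a formula, that is, its tree of gates with the leaves left blank. We consider every class obtained by prescribing an arbitrary set of shapes over an arbitrary finite set of gates. Examples are $k$CNF, $k$-term DNF, parities, decision lists, decision trees, DNF, formulae of depth $d$, and all formulae over a given basis.

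We prove three classification theorems for these *shape classes*.

The main one is the trichotomy of section 5, summarized in Figure 1. It implies that **a shape class that fails to express even one boolean function is learnable in polynomial time, and every other shape class is at least as hard to learn as decision trees.** One algorithm, given in section 3, learns all the classes of the first kind.

| Case | What the class expresses | Learning, for $n$ variables and size $s$ |
|---|---|---|
| I | not every function | time $n^{O(1)}$, whatever the size |
| II | decision trees, in linear size | time $n^{O(\log s)}$ |
| III | DNF, CNF, or sums of monomials modulo 2, in linear size | at least as hard as that class |

*Figure 1: The three kinds of shape class.*

The second theorem, in section 4, says that a shape class is learnable from positive examples only if and only if it fails to express some clause. Thus the information-theoretic obstacle found in [9] is the only one.

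The third, in section 7, classifies the shape classes over AND and OR completely. Each either consists of decision lists of bounded width, or is equivalent for learning to a member of the chain

$$\text{DNF},\ \text{lists of DNF tests},\ \text{depth 3},\ \text{lists of depth 3 tests},\ \ldots,\ \text{all formulae}.$$

In particular, no such class lies strictly between Rivest's decision lists [11] and DNF. The proof uses a closure theorem from section 6, which shows for example that DNF $\wedge$ CNF is no harder to learn than DNF.

The algorithms and reductions are unconditional. To conclude that cases II and III are not learnable, one must assume that decision trees are not. Vardi [16] derives this from a subexponential form of the learning with errors assumption. For DNF, the existence of local pseudorandom generators of every polynomial stretch suffices [4].

The closest earlier result is Dalmau's dichotomy [3], whose proof for formulae was completed by ten Cate [14]. It concerns the class of *all* formulae over a basis. Conjunctions, disjunctions and parities are learnable, and the other classes are cryptographically hard, even with membership queries. A restriction on the basis alone cannot define $k$CNF, decision lists, decision trees or DNF. Gavaldà and Thérien [6] organize many learning results by means of programs over monoids. Our algorithm is Rivest's greedy method applied to nested differences of subspaces, in the manner of [8]. Our notion of rank extends that of [5], and its use to build lists follows [1]. The new point is that these methods reach every shape class that is not universal.

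## 2 Definitions

A learner for a target $f$ on $\{0,1\}^n$ draws examples from unknown distributions $D^+$ on $f^{-1}(1)$ and $D^-$ on $f^{-1}(0)$.

**Definition 1** *A class is* learnable *if some algorithm, given $n$, $\epsilon$ and a bound $s$ on the size of the target, runs in time polynomial in $n$, $s$ and $1/\epsilon$, and for all $D^+,D^-$ outputs with probability at least $1-\epsilon$ a circuit with error less than $\epsilon$ under each. It is learnable* from positive examples only *if the algorithm never draws from $D^-$.*

The hypothesis need not belong to the class.

**Definition 2** *Fix $r\ge2$. A* shape *is a finite rooted tree whose internal nodes are labeled with boolean functions of at most $r$ inputs. An* instance *of a shape labels each leaf with a literal or a constant. For any set $\mathcal T$ of shapes, the functions computed by their instances form a* shape class*. The size of a function is the least number of literal leaves in an instance that computes it.*

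AND, OR and parity gates of any fan-in are available as trees of binary gates. A class *omits* a function if no instance computes it. It *simulates* a class $B$ if it expresses every function of size $s$ in $B$ with size $O(s)$. A monomial is a conjunction of literals, a clause is a disjunction of literals, and a *sum of monomials* is their exclusive-or.

Constant leaves are not counted because they can be eliminated. Given an instance with $s$ literal leaves, absorb the constants and unary gates and discard ignored inputs. Unless the result is constant, its shape has at most $s$ leaves, and each gate has between 2 and $r$ inputs and depends on all of them. Replacing $\mathcal T$ by the shapes so obtained changes neither the nonconstant functions of the class nor their sizes. We assume this has been done.

A node $u$ of a shape also denotes the function computed there, with the leaves regarded as distinct variables. If $u=g(u_1,\ldots,u_m)$, a *setting for $u_i$* assigns a constant $a_j$ to each $u_j$ with $j\ne i$. It turns $g$ into a unary function of $u_i$. The setting is *open* if this function is not constant. Every child has an open setting. By induction, every subtree has an instance computing either constant with no literal leaves, and an instance computing any given literal with one literal leaf.

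All polynomials are multilinear polynomials over GF(2). Substituting literals or constants for variables does not increase their degree.

## 3 Decision Lists over GF(2)

A *list* is a sequence of rules $(p_1,q_1),\ldots,(p_\ell,q_\ell)$, where the tests $p_j$ and outputs $q_j$ are polynomials and $p_\ell=1$. Its value at $x$ is $q_j(x)$ for the first $j$ with $p_j(x)=1$. It is *plain* if its outputs are constants. The *list degree* of $f$ is the least $d$ such that a plain list with tests of degree at most $d$ computes $f$.

We use two operations. First, replacing each rule $(p,q)$ by $(pq,1),(p,0)$ makes a list plain. Second, we may *insert* a list $L$ at a rule with test $p$, by replacing that rule with the rules of $L$, each test multiplied by $p$. By repeated insertion, plain lists for $f_1,\ldots,f_m$ combine into one list whose first satisfied test determines all the values $f_i$. Hence the list degree of any function of $f_1,\ldots,f_m$ is at most the sum of their list degrees.

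**Lemma 1** *Let $N=(n+1)^d$. There are at most $2^{O(N^2)}$ functions of $n$ variables with list degree at most $d$, and they can be learned in time polynomial in $N$ and $1/\epsilon$.*

**Proof:** We use the following procedure.

**Learning Algorithm:**

*Step 1.* Draw $O((N^2+\log(1/\epsilon))/\epsilon)$ examples of each kind.

*Step 2.* By Gaussian elimination, find a label $b$ and a polynomial $p$ of degree at most $d$ that equals 1 on some remaining example and vanishes on all remaining examples of label $1-b$. Append $(p,b)$ to the hypothesis and delete the examples on which $p=1$. Repeat until none remain.

*Step 3.* Append $(1,0)$.

Step 2 is always possible, since one can take the first test of the target list that some remaining example satisfies. Each round enlarges the space of polynomials of degree at most $d$ that vanish on the remaining examples. So there are at most $N$ rounds, and at most $2^{O(N^2)}$ possible hypotheses. The output agrees with the sample, and a union bound over these hypotheses gives the required accuracy. Running steps 2 and 3 on the whole cube gives the counting statement. □

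## 4 Learning from Positive Examples Only

A set is *$d$-closed* if it is the common zero set of some polynomials of degree at most $d$. An intersection of $d$-closed sets is $d$-closed. The union of a $d$-closed set and an $e$-closed set is $(d+e)$-closed, as one sees by multiplying their equations in pairs.

For $b\in\{0,1\}$, the *$b$-spike of order $k$* is the function of $y_1,\ldots,y_k$ that equals $b$ everywhere except at $y_1=\cdots=y_k=1$. Thus a 0-spike is a monomial and a 1-spike is a clause. Let $\sigma_b(u)$ be the largest order of a $b$-spike computed by an instance of the subtree at $u$ in which each variable occurs at most $r$ times.

**Lemma 2** *Suppose that under some setting for a child $u_i$, we have $u=b$ exactly when $u_i=c$. Then $\sigma_b(u)\ge\sigma_c(u_i)$. If another setting for $u_i$ makes $u$ identically $b$, the inequality is strict.*

**Proof:** Let $u_i$ compute a $c$-spike. The first setting makes $u$ a $b$-spike of the same order. Given both settings, take a new variable $y$. Let each sibling of $u_i$ compute $0$, $1$, $y$ or $\bar y$, so that the first setting occurs when $y=1$ and the second when $y=0$. This increases the order by one. □

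**Lemma 3** *For every node $u$ of a shape:*

*(a) $u$ has degree at most $r^{\sigma_0(u)+\sigma_1(u)}$;*

*(b) the set $\{u=b\}$ is $r^{2\sigma_b(u)+1}$-closed.*

**Proof:** Both parts are clear for leaves, and we use induction on the subtree. Let $u=g(u_1,\ldots,u_m)$.

(a) Write $\tau=\sigma_0+\sigma_1$. Lemma 2 gives $\tau(u_i)\le\tau(u)$, with strict inequality unless every setting for $u_i$ is open. If every setting for $u_i$ is open, then flipping $u_i$ always flips $g$. So $g$ is the exclusive-or of these children and a function of the other children. Its degree is at most $\max(r^{\tau(u)},\,r\cdot r^{\tau(u)-1})$.

(b) Let $k=\sigma_b(u)$. The condition $g=b$ is the conjunction of the minimal clauses that it implies. It suffices to show that each of these defines an $r^{2k+1}$-closed set.

Let "$u_i=c$" be a literal of such a clause. By minimality, some point of $g^{-1}(b)$ satisfies this literal and no other literal of the clause. Flipping coordinate $i$ falsifies the clause, and so changes $g$. Lemma 2 therefore gives $\sigma_c(u_i)\le k$. If the clause has only one literal, we are done by induction.

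Otherwise, the corresponding point for a second literal lies in $g^{-1}(b)$ and has $u_i=1-c$. Regard its other coordinates as a setting for $u_i$. If this setting makes $u$ identically $b$, then $\sigma_c(u_i)\le k-1$ by Lemma 2. If it does not, then $\sigma_{1-c}(u_i)\le k$, and $u_i$ has degree at most $r^{2k}$ by (a). In both cases $\{u_i=c\}$ is $r^{2k}$-closed. The clause defines a union of at most $r$ such sets. □

**Theorem 4** *A shape class is learnable from positive examples only if and only if it omits some clause.*

**Proof:** Suppose $\sigma_1$ is bounded on the roots of the shapes. By Lemma 3 there is a constant $d$ such that $f^{-1}(1)$ is $d$-closed for every $f$ in the class. The class omits the clause on $d+1$ variables, since a polynomial supported on a single point of that cube has degree $d+1$.

To learn, output the smallest $d$-closed set containing the sample, which is found by Gaussian elimination. It lies inside $f^{-1}(1)$, so it makes no error under $D^-$. There are at most $2^{N^2}$ such sets, where $N=(n+1)^d$, so a polynomial sample ensures small error under $D^+$.

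If $\sigma_1$ is unbounded, the class contains every clause with linear size. Theorem 15 of [9] states that monotone monomials are not learnable from negative examples only, by any representation. Complementing, clauses are not learnable from positive examples only. □

Dually, a shape class is learnable from negative examples only if and only if it omits some monomial.

## 5 The Trichotomy

**Theorem 5** *For every shape class $A$, exactly one of the following holds.*

*(I) The members of $A$ have bounded list degree. In this case $A$ omits some function, and is learnable in time polynomial in $n$ and $1/\epsilon$.*

*(II) $A$ simulates decision trees, and its members of size $s\ge2$ have list degree $O(\log s)$. In this case $A$ can be learned in time polynomial in $n^{\log s}$ and $1/\epsilon$.*

*(III) $A$ simulates DNF, CNF, or sums of monomials.*

**Proof:** We attach two numbers to a shape. If the first is large, the shape expresses the formulae in (III). If the second is large, it expresses decision trees. Together they bound its list degree.

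Fix $k\ge2$, and put $D=r^{2k}$ and $E=rD$. Nodes are of three types.

- A node $u$ is *flat* if $\sigma_0(u),\sigma_1(u)<k$. By Lemma 3 it has degree at most $D$.
- It is *one-sided* if $\sigma_c(u)<k\le\sigma_{1-c}(u)$ for some $c$. We call $c$ its *closed value*. The set $\{u=c\}$ is $D$-closed.
- It is *wide* if $\sigma_0(u),\sigma_1(u)\ge k$. By Lemma 2 the parent of a wide node is wide.

Flat and one-sided nodes are called *narrow*. Every leaf is narrow. A narrow node has list degree at most $D$, since we can test in turn the equations of a closed set on which it takes one of its values.

Let $u_i$ be a wide child of $u$. Call it *active* if there are an open setting $a$ for $u_i$ and a sibling $u_j$ such that $\sigma_{a_j}(u_j)\ge k$ and flipping $a_j$ changes the resulting unary function of $u_i$. Otherwise call it *quiet*.

**Claim 1.** Let $\nu$ denote the vector of values of the narrow children of $u$. For each quiet child $u_i$ there are a nonempty set $P_i$ of such vectors, and a function $e_i(\nu)$ depending only on the flat children, with these properties:

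(a) if $\nu\in P_i$, the gate outputs $u_i\oplus e_i(\nu)$, whatever the values of the other wide children;

(b) if $\nu\notin P_i$, the gate does not depend on $u_i$;

(c) the set $\{x:\nu(x)\in P_i\}$ is $E$-closed.

*Proof.* Let $P_i$ consist of the vectors that extend to an open setting for $u_i$. Then (b) is immediate. Since $u_i$ is quiet, the unary function given by an open setting is unchanged if we flip a wide sibling, or move a one-sided sibling to its closed value. The setting stays open, so these changes can be repeated. This gives (a), with $e_i$ independent of the one-sided children. It also shows that moving one-sided coordinates to their closed values preserves membership in $P_i$.

For each $\beta\notin P_i$, form the union of the sets $\{u_j\ne\beta_j\}$, where $u_j$ ranges over the flat children and over the one-sided children whose closed value differs from $\beta_j$. This is a union of at most $r$ sets, each $D$-closed. If $x$ lies outside it, then $\beta$ is obtained from $\nu(x)$ by moving coordinates to closed values, and so $\nu(x)\notin P_i$. Every $x$ with $\nu(x)=\beta$ does lie outside it. The set in (c) is therefore the intersection of these unions. □

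By (a), the sets $P_i$ belonging to different quiet children are disjoint.

For a wide node $u$, let $\mu(u)$ be the largest number of steps to active children on a downward path from $u$. Let the *rank* $\rho(u)$ be the maximum of 0, of $\rho(v)$ over the wide children $v$, and of $1+\min(\rho(v),\rho(v'))$ over pairs of distinct quiet children. The subtree at $u$ has at least $2^{\rho(u)}$ leaves.

**Claim 2.** Let $\lambda(u)$ be the least $d$ such that $u$ has a list with tests of degree at most $d$ and outputs of degree at most $E$. If $u$ is wide, then

$$\lambda(u)\le 2E\,(2r)^{\mu(u)}\,(\rho(u)+1).$$

*Proof.* We use induction on the subtree. If $u$ has quiet children, let $u_h$ be one of largest rank. Begin with a list, with tests of degree at most $E$, whose first satisfied test determines $\nu$. Treat each rule according to its vector $\nu$.

- If $\nu\in P_i$ for a quiet child with $i\ne h$, insert a list for $u_i$, adding the constant $e_i(\nu)$ to its outputs.
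- If $\nu$ is in no $P_i$, the gate is a function of the active children. Insert a plain list for this function. Its degree is at most the sum of $\lambda(u_j)+E$ over those children.
- If $\nu\in P_h$, output 0.

If there are no quiet children, this list computes $u$. Otherwise it computes $u$ outside the set $Z=\{x:\nu(x)\in P_h\}$. Let $z_1,\ldots,z_t$ be equations for $Z$ of degree at most $E$. Replace each rule $(p,q)$ by $(pz_1,q),\ldots,(pz_t,q)$. This changes nothing outside $Z$, and inside $Z$ no test is now satisfied. Finally append a list for $u_h$, adding $e_h(\nu(x))$ to each output. This addend is a function of flat children, so its degree is at most $E$.

The resulting list computes $u$, and the tests of $u_h$ enter it unchanged. Thus

$$\lambda(u)\le\max\Big\{\lambda(u_h),\ \ 2E+\max_{i\ne h\text{ quiet}}\lambda(u_i),\ \ 2E+\sum_{j\text{ active}}(\lambda(u_j)+E)\Big\},$$

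where either of the first two terms is dropped if there is no such child.

Write $C_m=2E(2r)^m$, $\mu=\mu(u)$ and $\rho=\rho(u)$. The first term is at most $C_\mu(\rho+1)$. A quiet child other than $u_h$ has rank at most $\rho-1$, so the second is at most $2E+C_\mu\rho\le C_\mu(\rho+1)$. The third is $2E$ if no child is active. Otherwise each active child has $\mu(u_j)\le\mu-1$, and the third term is at most

$$(r+2)E+rC_{\mu-1}(\rho+1)\le C_\mu(\rho+1).\qquad\square$$

**Claim 3.** Suppose the root of a shape is wide and has $\mu\ge3k$. Then one of the three forms

$$m_1\vee\cdots\vee m_t,\qquad \bar m_1\wedge\cdots\wedge\bar m_t,\qquad m_1\oplus\cdots\oplus m_t$$

is computed by an instance for every $t\le k$ and all monomials $m_1,\ldots,m_t$ of at most $k$ literals. Each occurrence of a literal costs at most $r$ literal leaves.

*Proof.* Take a path from the root with $3k$ steps to active children. At those steps use open settings that witness activity, and at the other steps use any open settings. Each gate on the path now copies or complements the value below it. Normalize the value at each node of the path by adding the parity of the complementations above it. Every gate then acts as the identity.

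At an active step, flipping the witnessing sibling $u_j$ changes this action to "write 1", "write 0" or "complement". At least $k$ active steps have the same changed action. At $t$ of them, replace the constant $a_j$ by an $a_j$-spike computed at $u_j$. Substitute the literals of one monomial for variables of the spike, and 1 for its other variables. The changed action then occurs exactly when that monomial is true. The siblings have disjoint subtrees, so these choices are independent.

Give the bottom of the path the normalized value 1 if the action is "write 0", and 0 otherwise. The three actions yield the three forms. □

**Claim 4.** If $u$ is wide, every decision tree of depth at most $\rho(u)$ is computed by an instance of the subtree at $u$, with at most $r$ literal leaves per internal node of the decision tree.

*Proof.* We use induction on the subtree. Constants are always available. If a wide child has the same rank as $u$, use an open setting for it, complementing the decision tree if necessary.

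Otherwise, for $\rho(u)\ge1$, there are quiet children $u_i,u_j$ of rank $\rho(u)-1$. Choose $\beta\in P_i$ and $\beta'\in P_j$, and let $y$ be the variable queried first. Let each narrow child compute $0$, $1$, $y$ or $\bar y$, so that $\nu=\beta$ when $y=0$ and $\nu=\beta'$ when $y=1$. Let $u_i$ and $u_j$ compute the two subtrees of the decision tree, with $e_i(\beta)$ and $e_j(\beta')$ added respectively. Make the other wide children constant. Claim 1(a) shows that this instance is correct. □

We can now prove the theorem. Suppose that for every $k$ some shape satisfies the hypothesis of Claim 3. One of the three forms occurs for infinitely many $k$, and (III) holds.

Otherwise fix a $k$ for which no shape does. By Claim 2, every shape with a wide root has list degree at most $\lambda+E=O(\rho+1)$. The other shapes have list degree at most $D$. If the ranks are bounded, we have (I). If they are not, Claim 4 shows that $A$ simulates decision trees. A nonconstant function of size $s$ is an instance of a shape with at most $s$ leaves, whose rank is at most $\log_2s$, so we have (II). The running times, and the existence of an omitted function in (I), follow from Lemma 1.

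Cases (II) and (III) express every function, so they exclude (I). To see that they exclude each other, divide $m^2$ variables into $m$ blocks of $m$. Let $f$ be the disjunction, or the exclusive-or, of the conjunctions of the blocks. We show that $f$, and hence its complement, has list degree at least $m$.

The first nonzero test $p$ of a plain list for $f$ vanishes on all of $f^{-1}(0)$ or on all of $f^{-1}(1)$. Suppose $\deg p<m$, and let $V$ be the set of variables of a highest-degree term of $p$. Some block is disjoint from $V$. Set its variables to a common value $b$, and set all other variables outside $V$ to 0. On the resulting subcube $f$ is identically $b$, while $p$ retains its term on $V$ and is not zero. This holds for both values of $b$, a contradiction. □

**Corollary 6** *Every shape class that omits some function is learnable. If any other shape class is learnable, then so are decision trees.*

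**Proof:** A class that omits a function is in case (I). For the rest, observe that a decision tree can be written with polynomial size as a DNF, as a CNF, and as a sum of monomials. □

Decision trees themselves form a shape class, using the three-input selection gate with a leaf as its selector. So the assertion that a shape class is learnable exactly when it omits a function is *equivalent* to the hardness of decision trees.

When $r=2$, case (II) does not occur. Indeed, a gate with two quiet children needs a narrow child to make $P_i$ and $P_j$ disjoint, so every rank is 0.

The bound on fan-in cannot simply be dropped. The set $\{(x,x^3):x\in\mathrm{GF}(2^m)\}\subseteq\{0,1\}^{2m}$ has no four distinct points with sum zero. Take the indicators of its subsets, for all $m$, as shapes of one gate. No instance computes $y_1\vee y_2\vee y_3$, since the assignments with $y_1=1$ would give four such points. Yet this class shatters $2^m$ points with size $2m$, and so is not learnable.

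## 6 Boolean Closure

Let $\Sigma_d$ be the class of formulae with $d$ alternating levels of OR and AND gates of unbounded fan-in, with OR at the top and literals at the leaves. Let $\Pi_d$ be the dual class. Thus $\Sigma_2$ is DNF.

The closure theorems of [9] require one of the classes to be learnable from one kind of example, which fails for DNF. We use instead the notion of group learning from the same paper. Labeling a group by a disjunction is familiar from multiple-instance learning [2], and the passage from groups to single examples is the hybrid argument of [10].

The *gap* of a circuit $h$ is $\Pr_{D^+}[h=1]-\Pr_{D^-}[h=1]$. We need Schapire's boosting theorem [12] in the following form. See [7] for the equivalence of the models with one and with two distributions.

**Fact 1.** A class is learnable if some algorithm, running in time polynomial in $n$ and $s$, finds for every target and all $D^+,D^-$, with probability at least $1/2$, a circuit whose gap has absolute value at least $1/\mathrm{poly}(n,s)$.

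**Theorem 7** *Fix $d\ge2$ and $q$. If $\Sigma_d$ is learnable, then so is the class of all $g(f_1,\ldots,f_q)$ with $f_i\in\Sigma_d$ and $g$ arbitrary, the size being the total size of the $f_i$.*

**Proof:** Order the subsets $I\subseteq\{1,\ldots,q\}$ by decreasing cardinality. To each attach the test $\bigwedge_{i\in I}f_i$ and the value of $g$ on the indicator vector of $I$. This is a decision list for the target, of constant length $\ell=2^q$. By distributivity, its tests $T_1,\ldots,T_\ell$ are $\Sigma_d$ formulae of polynomial size.

Let $K$ be a polynomially bounded integer exceeding $n$, these sizes, and a sufficiently large constant. Choose a constant integer $a$ such that the learner for $\Sigma_d$, with $\epsilon=1/8$, takes at most $(tK)^a$ steps on a disjunction of $t$ copies of a test on disjoint variables. Put

$$\gamma_\ell=1/K,\qquad \gamma_{j-1}=\gamma_j^{3a+4}.$$

The sum of $\gamma_1,\ldots,\gamma_\ell$ is less than 1. So there is a first $j$ such that rule $j$ decides an example from $(D^++D^-)/2$ with probability at least $\gamma_j$. Write $\gamma=\gamma_j$, and suppose that rule $j$ outputs 1. The other case is symmetric. Then $T_j$ holds with probability at least $\gamma$ under $D^+$. A negative example satisfies $T_j$ only if an earlier rule decides it, so $T_j$ holds with probability at most $2\ell\gamma^{3a+4}$ under $D^-$.

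Form groups of $t=\gamma^{-2}$ independent examples of the same kind, and let

$$G(x^1,\ldots,x^t)=T_j(x^1)\vee\cdots\vee T_j(x^t).$$

This is a $\Sigma_d$ formula. It rejects a positive group with probability at most $e^{-1/\gamma}$ and accepts a negative group with probability at most $2\ell\gamma^{3a+2}$. Since $K$ is large, both are at most $\eta=\gamma^{3a+1}$.

Run the learner on positive and negative groups, for at most $(tK)^a\le\gamma^{-3a}$ steps. Its draws can be coupled with draws conditioned on being labeled correctly by $G$, and the coupling fails with probability at most $\gamma\le1/8$. So with probability at least $3/4$ it outputs a circuit $H$ whose gap on groups is at least $3/4-2\eta\ge1/2$.

Choose a position in the group uniformly. Fix the earlier arguments of $H$ by draws from $D^+$ and the later ones by draws from $D^-$. By telescoping, the resulting circuit on one example has expected gap at least $1/(2t)$. Gaps are at most 1, so its gap is at least $1/(4t)$ with probability at least $1/(4t)$. Generate $O(t)$ such circuits.

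Finally, carry out this procedure for every $j$ and both possible outputs, and select the best circuit by estimating the gaps on fresh examples. Since $\ell$ is constant, every $1/\gamma_j$ is polynomially bounded. Fact 1 completes the proof. □

## 7 Formulae over AND and OR

In this section all gates are binary ANDs and ORs. A node *contains* a monotone read-once formula $F$ if fixing some of the leaves below it turns its function into $F$, up to the names of the variables. A shape contains what its root contains. We shall repeatedly use the fact that any subtree can be removed by making it 1 under an AND gate, or 0 under an OR gate.

Let $\mathrm{OR}_0^k$ and $\mathrm{AND}_0^k$ be a single variable. Let $\mathrm{OR}_d^k$ be the disjunction of $k$ disjoint copies of $\mathrm{AND}_{d-1}^k$, and define $\mathrm{AND}_d^k$ dually. These are the complete alternating trees used by Sipser [13]. The *ladder* $\mathrm{LAD}_d^k$ is

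$$A_1\vee(O_1\wedge(A_2\vee(O_2\wedge\cdots(A_k\vee(O_k\wedge y))\cdots))),$$

where the $A_i$ are copies of $\mathrm{AND}_{d-1}^k$ and the $O_i$ are copies of $\mathrm{OR}_{d-1}^k$, all on disjoint variables.

The *level* of a shape class is the supremum of the $d$ such that, for every $k$, some shape contains $\mathrm{OR}_d^k$ or $\mathrm{AND}_d^k$. A class of finite level may have shapes of unbounded alternation depth.

Let $L_d$ be the class of decision lists with $\Sigma_d$ tests and constant outputs. With a polynomial increase in size, $\Sigma_d\subseteq L_d\subseteq\Sigma_{d+1}$. Call two classes *equivalent* if a polynomial-time learner for either yields one for the other.

**Theorem 8** *Let $A$ be a shape class over AND and OR, of level $d$.*

*(a) If $d\le1$, then for some constant $c$ every member of $A$ is a decision list whose tests are monomials of at most $c$ literals. Hence $A$ is learnable.*

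*(b) If $2\le d<\infty$, then $A$ is equivalent to $L_d$ if for every $k$ some shape contains $\mathrm{LAD}_d^k$, and is equivalent to $\Sigma_d$ otherwise.*

*(c) If $d=\infty$, then $A$ is the class of all formulae over AND and OR, with the usual size.*

Two lemmas precede the proof. Fix $d\ge1$ and $k\ge2$, and consider a shape with $s$ leaves. A *short* $\Sigma_d$ formula is one of size $s^{O(1)}$ whose inputs may be arbitrary functions of $O(1)$ leaves. Short $\Pi_d$ formulae are defined in the same way. All implied constants depend only on $d$ and $k$.

**Lemma 9** *A node that does not contain $\mathrm{AND}_d^k$ has a short $\Sigma_d$ formula. A node that does not contain $\mathrm{OR}_d^k$ has a short $\Pi_d$ formula.*

**Proof:** The statements are dual, and we prove them together by induction on $d$. If a node does not contain $\mathrm{AND}_1^k$, each of its minimal satisfying assignments has fewer than $k$ ones. This settles $d=1$.

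Let $d\ge2$, and let $u$ not contain $\mathrm{AND}_d^k$. Call a node *heavy* if it contains $\mathrm{OR}_{d-1}^k$, and *light* otherwise. Leaves are light, and by induction light nodes have short $\Pi_{d-1}$ formulae.

Build a *certificate* by descending from $u$, taking both children of a heavy AND and one child of a heavy OR, and stopping at light nodes. Then $u=1$ exactly when all the light nodes of some certificate equal 1. For a fixed certificate, this condition is a short $\Pi_{d-1}$ formula.

Consider the heavy nodes of a certificate that have no heavy child in it. They have disjoint subtrees, and any two meet at an AND gate. There are fewer than $k$ of them, since otherwise $u$ would contain $\mathrm{AND}_d^k$. The certificate is determined by naming, for each of these nodes, one of its children in the certificate. So there are at most $(2s)^k$ certificates, and their disjunction is short. □

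**Lemma 10** *Suppose a shape contains neither $\mathrm{OR}_{d+1}^k$ nor $\mathrm{AND}_{d+1}^k$. Then it is computed by a decision list of length $s^{O(1)}$ with short $\Sigma_d$ tests. If moreover $d\ge2$ and it does not contain $\mathrm{LAD}_d^k$, then it is a function of $O(1)$ short $\Sigma_d$ formulae.*

**Proof:** Let $\alpha(u)$ be the largest number of disjoint subtrees of the subtree at $u$, each containing $\mathrm{AND}_d^k$, such that any two meet at an OR gate. Define $\beta(u)$ dually. Both numbers are less than $k$, and neither increases on passing to a child. We prove both assertions for every node $u$ by induction on $\alpha(u)+\beta(u)$. The induction has fewer than $2k$ stages.

Walk down from $u$ as follows. At an OR gate with a child $v$ such that $\alpha(v)=0$, record the rule "if $v$ then 1" and move to the other child. At an AND gate with a child $v$ such that $\beta(v)=0$, record "if $\bar v$ then 0" and move to the other child. By Lemma 9 the recorded tests are short $\Sigma_d$ formulae. If the walk stops at $z$, then $u$ is computed by these at most $s$ rules, with $z$ as the default value.

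Either $z$ is a leaf, or both its children have smaller $\alpha+\beta$ than $u$. Indeed, if $z=v\vee v'$, then $\alpha(v),\alpha(v')\ge1$ and $\alpha(z)\ge\alpha(v)+\alpha(v')$. The case of AND is dual.

Combine the lists for the two children by insertion, as in section 3. Their lengths multiply, and each new test is a conjunction of two short $\Sigma_d$ formulae, which is short by distributivity. This proves the first assertion.

For the second, it suffices to describe the effect of the recorded rules by $O(1)$ short $\Sigma_d$ formulae. Call "if $v$ then 1" *large* if $v$ contains $\mathrm{AND}_{d-1}^k$, and call "if $\bar v$ then 0" large if $v$ contains $\mathrm{OR}_{d-1}^k$. By Lemma 9 the other rules have short $\Sigma_{d-1}$ tests.

The large rules have no subsequence of length $2k$ with outputs $1,0,\ldots,1,0$, since it would give a ladder. So the recorded rules split into at most $2k$ consecutive segments, in each of which all large rules have the same output.

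Consider a segment with tests $T_j$ and outputs $b_j$, whose large rules output $b$. The condition that some test of the segment holds is a short $\Sigma_d$ formula. The condition that some test holds and the first such test has output $b$ is

$$\bigvee_{j:\,b_j=b}\Big(T_j\wedge\bigwedge_{i<j:\,b_i\ne b}\bar T_i\Big).$$

Each $\bar T_i$ here is a short $\Pi_{d-1}$ formula and can be absorbed into the disjuncts of $T_j$. So this too is a short $\Sigma_d$ formula. The two conditions determine the effect of the segment. □

**Proof of Theorem 8:** For (a), apply Lemma 10 with $d=1$ and a sufficiently large $k$. A short $\Sigma_1$ test is a disjunction of monomials of bounded length, and can be split into one rule for each. Lemma 1 gives learnability.

For (b), one of the families $\mathrm{OR}_d^k$ and $\mathrm{AND}_d^k$ is contained in shapes of $A$ for all $k$. So $A$ simulates $\Sigma_d$ or $\Pi_d$, and these are equivalent by complementation. If all the ladders occur as well, then $A$ simulates $L_d$. To see this, split each $\Sigma_d$ test into its $\Pi_{d-1}$ disjuncts. Implement rule $i$ by $A_i$ if its output is 1 and by $O_i$ if its output is 0, and remove the unused subtree.

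Conversely, choose $k$ so that no shape contains $\mathrm{OR}_{d+1}^k$ or $\mathrm{AND}_{d+1}^k$. If some ladder is missing, take $k$ large enough that no shape contains $\mathrm{LAD}_d^k$. Following the substitution argument of [9], append to each example the values of all functions of at most $c$ variables, for a sufficiently large constant $c$. There are polynomially many of these, and short $\Sigma_d$ formulae become ordinary $\Sigma_d$ formulae of polynomial size.

By Lemma 10, the target agrees on the extended examples with a polynomial-size member of $L_d$. If a ladder is missing, it agrees with a function of $O(1)$ polynomial-size members of $\Sigma_d$, and Theorem 7 applies.

For (c), every monotone read-once formula is contained in both $\mathrm{OR}_d^k$ and $\mathrm{AND}_d^k$ once $d$ and $k$ are large enough. □

**Corollary 11** *Either a shape class over AND and OR consists of decision lists of bounded width, or it simulates DNF or CNF.*

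Theorem 8 places every class in the chain $\Sigma_2,L_2,\Sigma_3,L_3,\ldots$, or at one of its two ends. It does not show that the members of the chain differ in difficulty. We also leave open whether Corollary 6 extends from formulae to circuits, since Claims 3 and 4 use the disjointness of subtrees.
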